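# THE OPTIMAL RATE OF CONVERGENCE TO APPROXIMATE CRITICAL POINTS OF NONSMOOTH NONCONVEX FUNCTIONS WITH INEXACT INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When subgradients of a lower-$C^2$ function carry errors of size $\theta$, redistributed bundle methods are known, under auxiliary assumptions, to accumulate at points satisfying $0\in\partial f(\bar x)+B_\theta(0)$. We determine how fast this level can be approached. Let $f$ be $G$-Lipschitz and $\rho$-weakly convex with initial gap $\Delta$. Call a point $(\delta,r)$-critical if it lies within distance $\delta$ of a point having a subgradient of norm at most $r$. For $\delta\le\varepsilon/\rho$, a redistributed proximal scheme generates a $(\delta,\theta+\varepsilon)$-critical iterate within $O\big(G^2\Delta/((\theta+\varepsilon)\delta\varepsilon^2)\big)$ steps, whatever the bound on the errors in function values. With exact values it also identifies such an iterate. Our main result is a matching lower bound in high dimension, valid for all randomized methods even when function values are exact. It holds for $1000\varepsilon\le\theta\le G/10$, $\varepsilon^2/(\rho\theta)\le\delta\le\varepsilon/\rho$ and an explicit range of $\Delta$. In particular, for fixed $0<\theta\le G/10$, $\delta=\varepsilon/\rho$ and small $\varepsilon$, the dimension-free complexity is $\Theta(\rho\Delta G^2/(\theta\varepsilon^3))$.

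*2020 Mathematics Subject Classification.* Primary: 90C26, 49J52; Secondary: 90C60, 65K05.

*Key words and phrases.* Nonconvex optimization, nonsmooth optimization, inexact information, bundle method, lower-$C^2$, oracle complexity.

## 1. Introduction

This paper concerns the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is lower-$C^2$ and is accessible only through an inexact oracle. Function values are returned with an error of at most $\kappa$ and subgradients with an error of at most $\theta$. Neither error is assumed to vanish. This situation arises, for example, when $f$ is a maximum of smooth functions and the inner maximization is solved approximately, or when $f$ is evaluated by a simulation of fixed precision.

For convex functions, bundle methods with such oracles are well developed; see [8]. In the nonconvex case, Solodov and Zavriev [18] proved the stability of subgradient-type methods under persistent errors, and Noll [16] analyzed a bundle method with downshifted cuts. Hare, Sagastizábal and Solodov [6] extended the redistributed method of [5] to inexact data. More recent work covers semialgebraic functions [2] and gradient sampling [1].

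Our starting point is the convergence theorem of Huang, Niu, Lin, Yin and Yuan [7, Lemma 4.1 and Theorems 4.2, 4.3], which is closely related to that of [6]. Its hypotheses include boundedness of the convexification parameters and of the number of active cuts. It yields an accumulation point $\bar x$ with

$$0\in\partial f(\bar x)+B_\theta(0), \tag{2}$$

together with an approximate local optimality inequality. It does not bound the number of oracle calls needed to come close to (2).

For exact data that question has been answered. On weakly convex Lipschitz functions, subgradient and bundle methods reach accuracy $\varepsilon$ in $O(\varepsilon^{-4})$ calls [4, 11, 12]. Li and Pan [10] proved that this order is optimal, and Liu [13] and Liu and Wu [14] treated randomized parallel methods and large initial gaps. Kornowski [9] settled the corresponding question for Goldstein stationarity. These lower bounds use exact oracles, and they do not determine the cost of reaching the residual $\theta+\varepsilon$ when $\varepsilon$ is much smaller than $\theta$.

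We determine this cost up to absolute constants. Let $f$ be $G$-Lipschitz and $\rho$-weakly convex, with initial gap at most $\Delta$. The task is to come within distance $\delta$ of a point that has a subgradient of norm at most $\theta+\varepsilon$. The relevant quantity is

$$N_*=\frac{G^2\Delta}{(\theta+\varepsilon)\,\delta\,\varepsilon^2}. \tag{3}$$

* For $\delta\le\varepsilon/\rho$ and every $\kappa$, a redistributed proximal scheme generates such a point within $43N_*$ steps. The point that it returns satisfies the same guarantee with residual $\theta+\varepsilon+2\kappa/\delta$ (Theorem 4.2).
* If $\theta>0$ and $f$ is merely lower-$C^2$ near a compact level set, then the best iterate approaches (2) at the rate $N^{-1/3}$. No problem constant has to be known, and the boundedness hypotheses of [7] are not needed (Corollary 4.3).
* In high dimension every randomized method needs $\Omega(N_*)$ calls, even if $\kappa=0$. This requires $1000\varepsilon\le\theta\le G/10$, $\varepsilon^2/(\rho\theta)\le\delta\le\varepsilon/\rho$ and the range of $\Delta$ in (11) (Theorem 5.1).

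The lower bound is the main contribution. The upper bound adapts the Moreau envelope argument of Davis and Drusvyatskiy [4], with an envelope parameter chosen to keep the coefficient of $\theta$ equal to one. The scheme analyzed here differs from the algorithm of [7], and we claim no rate for that algorithm. Our guarantees concern some iterate or the returned point, not every accumulation point.

Section 2 fixes the setting and describes the model. Section 3 states the algorithm, and Section 4 proves the upper bounds. Section 5 proves the lower bound.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for a closed ball, and $a_+=\max\{a,0\}$. A function is $\rho$-*weakly convex* if $f+\frac\rho2|\cdot|^2$ is convex. The lower-$C^2$ functions are those that have this property locally. For them the regular, limiting and Clarke subdifferentials coincide [17].

**Assumption 2.1.** *The function $f:\mathbb R^n\to\mathbb R$ is $G$-Lipschitz and $\rho$-weakly convex. Its value at the starting point exceeds $\inf f$ by at most $\Delta$. Here $G,\rho,\Delta>0$.*

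Under this assumption,

$$f(y)\ge f(x)+\langle s,y-x\rangle-\frac\rho2|y-x|^2\qquad\text{for all }x,y\text{ and }s\in\partial f(x). \tag{4}$$

At a point $x^j$ the oracle returns $f^j$ and $g^j$ with

$$|f^j-f(x^j)|\le\kappa,\qquad g^j\in\partial f(x^j)+B_\theta(0).$$

**Definition 2.2.** A point $x$ is $(\delta,r)$-*critical* if $0\in\partial f(p)+B_r(0)$ for some $p\in B_\delta(x)$.

Thus (2) says that $\bar x$ is $(0,\theta)$-critical. Until the end of Section 4 we fix $\varepsilon>0$ and $0<\delta\le\varepsilon/\rho$, and we put $\bar\theta=\theta+\varepsilon$. We assume $\bar\theta\le G$, since otherwise every point is $(0,\bar\theta)$-critical. Define

$$\Phi(x)=\min_y\Big\{f(y)+\frac{\bar\theta}{2\delta}|y-x|^2\Big\},\qquad \Gamma(x)=f(x)-\Phi(x).$$

Then $\inf f\le\Phi\le f$, and the Lipschitz property gives $\Gamma\le\delta G^2/(2\bar\theta)$.

**Lemma 2.3.** *Let $e\ge0$ and $\Gamma(x)\le\bar\theta\delta/2+e$. Then $f(y)\ge f(x)-\bar\theta\delta-e$ for all $y\in B_\delta(x)$, and $x$ is $(\delta,\bar\theta+e/\delta)$-critical.*

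*Proof.* For $y\in B_\delta(x)$ we have $f(y)\ge\Phi(x)-\bar\theta\delta/2$, which gives the first claim. Let $r=\bar\theta+e/\delta$. On the boundary of $B_\delta(x)$, the function $f+r|\cdot-x|$ is at least its value at $x$. It therefore has a minimizer $p$ over this ball that lies in the interior, and $0\in\partial f(p)+B_r(0)$. □

Our model uses the redistributed cuts of [5], lowered to account for the errors. Given an index set $J^k$ with $k\in J^k\subset\{0,\dots,k\}$, let

$$\widetilde\varphi_k(y)=\max_{j\in J^k}\big\{-e_j^k+\langle g^j+\rho(x^j-x^k),\,y-x^k\rangle\big\}, \tag{5}$$

where $e_k^k=0$ and, for $j<k$,

$$e_j^k=f^k-f^j-\langle g^j,x^k-x^j\rangle+\frac\rho2|x^j-x^k|^2+\theta|x^j-x^k|+2\kappa .$$

**Lemma 2.4.** *For all $y\in\mathbb R^n$,*

$$\langle g^k,y-x^k\rangle\le\widetilde\varphi_k(y)\le f(y)-f(x^k)+\theta|y-x^k|+\frac\rho2|y-x^k|^2. \tag{6}$$

*Proof.* The left inequality holds because $k\in J^k$. By (4),

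$$f(y)\ge f(x^j)+\langle g^j,y-x^j\rangle-\theta|y-x^j|-\frac\rho2|y-x^j|^2 .$$

For $j=k$ this is the required bound on the $j$th cut. For $j<k$, combine it with $f(x^j)-f(x^k)\ge f^j-f^k-2\kappa$, with $|y-x^j|\le|y-x^k|+|x^j-x^k|$, and with

$$|y-x^j|^2=|y-x^k|^2-2\langle x^j-x^k,y-x^k\rangle+|x^j-x^k|^2 .\qquad\square$$

## 3. Algorithm statement

The prox-center moves at every iteration. The distinction between serious and null steps is used only to select the point $\hat x$ that is returned.

**Algorithm 3.1** (Redistributed proximal scheme with inexact information).

**Step 1 (Initialization).** Choose $x^0$ and $\mu\ge16G^2/(\delta\varepsilon)$. Put

$$\gamma=\frac{\bar\theta\varepsilon}{8\mu},\qquad K=\Big\lceil\frac{4\mu\Delta}{\bar\theta\varepsilon}\Big\rceil .$$

Call the oracle at $x^0$ and set $k=\hat k=0$.

**Step 2 (QP subproblem).** Choose $J^k$ as in (5) and compute

$$x^{k+1}=\operatorname*{argmin}_y\Big\{\widetilde\varphi_k(y)+\frac\mu2|y-x^k|^2\Big\}.$$

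Call the oracle at $x^{k+1}$ and increase $k$ by one.

**Step 3 (Serious step test).** If $f^k\le f^{\hat k}-\gamma(k-\hat k)$, the step is serious and we set $\hat k=k$. Otherwise the step is null.

**Step 4 (Stopping test).** If $k-\hat k=K$, return $\hat x=x^{\hat k}$. Otherwise go to Step 2.

**Remark 3.2.** The bundle may have any size. With $J^k=\{k\}$, Step 2 is the subgradient step $x^{k+1}=x^k-g^k/\mu$, and $\mu$ is then the only parameter needed to generate the iterates. Older cuts require known bounds $\rho,\theta,\kappa$. Steps 3 and 4 require $\theta$ and $\Delta$.

## 4. Convergence analysis

Both parts of the upper bound follow from one inequality.

**Lemma 4.1.** *Let Assumption 2.1 hold and put $a=\bar\theta/(\delta\mu)$. At every iteration,*

$$\Phi(x^{k+1})\le\Phi(x^k)-a\Big(\Gamma(x^k)-\frac{\theta\delta}2-\frac{\varepsilon\delta}8\Big). \tag{7}$$

*Proof.* Let $p$ attain the minimum defining $\Phi(x^k)$, and let $r=|p-x^k|$. The objective in Step 2 is $\mu$-strongly convex. By (6) and $|g^k|\le2G$, its minimum is at least $-|g^k|^2/(2\mu)\ge-\varepsilon\delta/8$. Hence

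$$\frac\mu2|p-x^{k+1}|^2\le\frac\mu2r^2+\widetilde\varphi_k(p)+\frac{\varepsilon\delta}8 .$$

Using $p$ as a trial point in the definition of $\Phi(x^{k+1})$, we obtain

$$\Phi(x^{k+1})\le\Phi(x^k)+a\Big(\widetilde\varphi_k(p)+\frac{\varepsilon\delta}8\Big).$$

Now $f(p)-f(x^k)=-\Gamma(x^k)-\bar\theta r^2/(2\delta)$ and $\bar\theta-\rho\delta\ge\theta$. So (6) gives

$$\widetilde\varphi_k(p)\le-\Gamma(x^k)+\theta\Big(r-\frac{r^2}{2\delta}\Big)\le-\Gamma(x^k)+\frac{\theta\delta}2 .\qquad\square$$

**Theorem 4.2.** *Let Assumption 2.1 hold, let $\theta+\varepsilon\le G$ and $0<\delta\le\varepsilon/\rho$, and let $\kappa\ge0$ be arbitrary.*

*(i) Algorithm 3.1 generates a $(\delta,\theta+\varepsilon)$-critical iterate $x^k$ with $k\le8\mu\Delta/(3\bar\theta\varepsilon)$.*

*(ii) It stops after at most $12\mu(\Delta+2\kappa)/(\bar\theta\varepsilon)+2$ oracle calls. The returned point is $(\delta,\theta+\varepsilon+2\kappa/\delta)$-critical, and*

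$$f(y)\ge f(\hat x)-(\theta+\varepsilon)\delta-2\kappa\qquad\text{for all }y\in B_\delta(\hat x). \tag{8}$$

*For $\mu=16G^2/(\delta\varepsilon)$, the two counts are at most $43N_*$ and $192(1+2\kappa/\Delta)N_*+2$.*

*Proof.* (i) If $x^k$ is not $(\delta,\bar\theta)$-critical, Lemma 2.3 gives $\Gamma(x^k)>\bar\theta\delta/2$. Then (7) yields

$$\Phi(x^{k+1})\le\Phi(x^k)-\frac{3\bar\theta\varepsilon}{8\mu}. \tag{9}$$

Since $\Phi(x^0)-\inf\Phi\le\Delta$, the first critical index is at most $8\mu\Delta/(3\bar\theta\varepsilon)$. This number is at most $K$, so the algorithm does not stop earlier.

(ii) By Step 3 we always have $f^{\hat k}\le f^0-\gamma\hat k$. Hence $\hat k\le(\Delta+2\kappa)/\gamma$ and $f(x^{\hat k})\le f(x^0)+2\kappa$. The algorithm therefore stops, and it makes $\hat k+K+1$ calls. This gives the stated count.

The last $K$ steps are null, so

$$f(x^{\hat k+i})\ge f(\hat x)-2\kappa-\gamma i,\qquad 0\le i\le K. \tag{10}$$

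Note that $\gamma=a\varepsilon\delta/8$, and define

$$w_i=f(\hat x)-2\kappa-\gamma i-\Phi(x^{\hat k+i})-\frac{\theta\delta}2-\frac{\varepsilon\delta}4 .$$

By (7) and (10), for $i<K$,

$$w_{i+1}\ge w_i-\gamma+a\Big(w_i+\frac{\varepsilon\delta}8\Big)=(1+a)w_i .$$

On the other hand, $w_K\le f(\hat x)-2\kappa-\inf f\le\Delta$. Therefore

$$w_0\le\frac{\Delta}{(1+a)^K}\le\frac{\Delta}{aK}\le\frac{\varepsilon\delta}4 .$$

This says that $\Gamma(\hat x)\le\bar\theta\delta/2+2\kappa$. Lemma 2.3 with $e=2\kappa$ completes the proof. □

Inequality (8) is a counterpart of the local inequality in [7, Lemma 4.1(iv)], on a ball of explicit radius. The next result returns to the local setting of [7].

**Corollary 4.3.** *Let $\theta>0$ and $M_0>0$. Suppose that $\mathcal L_0=\{x:f(x)\le f(x^0)+M_0\}$ is compact and that $f$ is lower-$C^2$ on an open set containing it. For each $N$, perform Step 2 $N$ times from $x^0$, with $J^k=\{k\}$ and $\mu=N^{2/3}$.*

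*There is a constant $C$, independent of $N$ and $\kappa$, such that for all large $N$ some iterate $\bar x_N\in\mathcal L_0$ is $(CN^{-1/3},\theta+CN^{-1/3})$-critical. Every accumulation point of $\{\bar x_N\}$ satisfies (2).*

*Proof.* Take a compact neighborhood $X$ of $\mathcal L_0$ inside the open set. For some $\rho>0$, inequality (4) holds for all $x,y\in X$. For nearby pairs this follows from the lower-$C^2$ property and compactness. For the other pairs it follows from the boundedness of $f$ and $\partial f$ on $X$.

Let $\bar f(y)$ be the supremum of the constant $\min_Xf$ and of the right sides of (4) over $x\in X$ and $s\in\partial f(x)$. Then $\bar f=f$ on $X$, and $\bar f$ is $\rho$-weakly convex and bounded below. It is also Lipschitz, because these paraboloids have uniformly bounded slopes above the level $\min_Xf$. So $\bar f$ satisfies Assumption 2.1 with some $G\ge2\theta$ and some $\Delta$. Outside the interior of $X$, give it an exact oracle.

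Take $\varepsilon=C_0N^{-1/3}$ with $C_0=\max\{4G\sqrt\rho,\,3\Delta/\theta\}$, and $\delta=\varepsilon/\rho$. Then $\mu\ge16G^2/(\delta\varepsilon)$. For large $N$, Theorem 4.2(i) applied to $\bar f$ gives a first $(\delta,\theta+\varepsilon)$-critical index $k\le N$. For $j\le k$, (9) gives

$$\bar f(x^j)\le\Phi(x^j)+\frac{\delta G^2}{2\theta}\le f(x^0)+M_0$$

when $N$ is large. The steps have length at most $2G/\mu$, which tends to zero. By induction, $x^0,\dots,x^k$ lie in $\mathcal L_0$, so they are also the iterates for $f$. For large $N$ the ball $B_\delta(x^k)$ lies in the interior of $X$, so $x^k$ is $(\delta,\theta+\varepsilon)$-critical for $f$. The last claim follows from the outer semicontinuity of $\partial f$. □

## 5. Optimality of the rate

A *randomized method* chooses points $x^0,x^1,\dots$, each a measurable function of a random seed and of the earlier oracle answers. It may know all the parameters. Its output is counted as one more point.

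**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let the positive numbers $\rho,G,\Delta,\theta,\varepsilon,\delta$ satisfy*

$$1000\varepsilon\le\theta\le\frac G{10},\qquad\frac{\varepsilon^2}{\rho\theta}\le\delta\le\frac\varepsilon\rho,\qquad10^5\,\frac{\theta\varepsilon}\rho\le\Delta\le\frac{G^2\theta\delta}{\varepsilon^2}. \tag{11}$$

*For all sufficiently large $n$ and every randomized method, there are a function $f$ satisfying Assumption 2.1 with starting point $0$, and an oracle with exact values and subgradient errors at most $\theta$, such that with probability at least $9/10$ none of the first*

$$c\,\frac{G^2\Delta}{\theta\,\delta\,\varepsilon^2}$$

*points chosen by the method is $(\delta,\theta+\varepsilon)$-critical.*

Conditions (11) remain true if $\rho$ is replaced by $\min\{\rho,G^2/\Delta\}$, and this replacement only shrinks the function class. We therefore assume $\rho\Delta\le G^2$.

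The hard function is a sum of two terms. The first is a one-sided variant of the chain of Carmon, Duchi, Hinder and Sidford [3], and it has slope of order $\sqrt{\theta\varepsilon}$. The second is a convex function $W$, which has slope at least $\theta$ in additional variables. It uses staggered offsets, as in Nemirovski's construction [15].

The new feature is how $W$ interacts with the errors. Concealing its gradient can use the whole error allowance $\theta$. But whenever the next link of the chain would become visible, enough allowance is released to conceal that link too. This lasts until a long block of auxiliary coordinates has been discovered, one per call.

### 5.1. The hard function

Put

$$\sigma=4\sqrt{\theta\varepsilon},\qquad\ell=\frac{150\sigma}\rho,\qquad G_0=\frac G{10},\qquad b=\frac{\sigma^2}{G_0},\qquad L=\frac{\theta^2}{8b^2}=\frac{G_0^2}{2048\,\varepsilon^2},$$

$$A=4Lb,\qquad h=\frac{8\delta b}{\theta L},\qquad\beta=\frac\sigma{2A},\qquad M=\Big\lfloor\frac\Delta{16\sigma\ell}\Big\rfloor,\qquad P=\Big\lfloor\frac{L\varepsilon}{32\rho\delta}\Big\rfloor .$$

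We have $\sigma\ell=2400\,\theta\varepsilon/\rho$. By (11), $L\ge32$, $M\ge2$ and $P\ge1$. Hence

$$T:=(M-1)P\ge\frac{\Delta}{48\sigma\ell}\cdot\frac{L\varepsilon}{64\rho\delta}=c\,\frac{G^2\Delta}{\theta\delta\varepsilon^2} \tag{12}$$

for an absolute constant $c>0$. We also have $2\delta\le\ell$, $2\theta\delta\le\sigma\ell$, and

$$\sigma^2\le\frac{\theta^2}4,\qquad Ab=\frac{\theta^2}2,\qquad G_0\le\frac A2,\qquad\sqrt P\,\sigma\le\frac A2,\qquad\frac{\beta\ell}2\ge(P+L+1)h. \tag{13}$$

The third relation follows from $A=\theta G_0/(32\varepsilon)$. For the fourth, $\delta\ge\varepsilon^2/(\rho\theta)$ gives $P\sigma^2\le L\theta^2/2=A^2/4$. The fifth follows from $\beta\ell/(2h)=150L\varepsilon/(\rho\delta)$ and $\rho\delta\le\varepsilon$.

**The chain.** Let

$$\phi(r)=\int_{-\infty}^r\min\{1,(2-|r'|)_+\}\,dr',\qquad\psi(r)=\tfrac13\phi(8r-6).$$

Then $0\le\phi\le3$ and $\phi'=1$ on $[-1,1]$. Also $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$. For $z\in\mathbb R^M$, with $z_0=1$, let

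$$\chi(z)=\sum_{m=1}^M(-z_m-1)_+-\sum_{m=1}^M\psi(z_{m-1})\phi(z_m).$$

The second sum has a Lipschitz gradient. Its Hessian, defined almost everywhere, is tridiagonal, with diagonal entries at most $65$ and off-diagonal entries at most $8/3$ in absolute value. So $\chi$ is $75$-weakly convex. Each $\zeta\in\partial\chi(z)$ has the form

$$\zeta_m=-\iota_m-\psi(z_{m-1})\phi'(z_m)-\psi'(z_m)\phi(z_{m+1})\in[-10,0]. \tag{14}$$

Here $\iota_m\in[0,1]$ equals $1$ if $z_m<-1$ and $0$ if $z_m>-1$. The last term is absent for $m=M$.

**The convex term.** For $r\ge0$ let

$$H(r)=r^2-(r-b)_+^2=\min\{r,b\}^2+2b(r-b)_+ .$$

This function is convex and increasing, with $H'\le2b$. Let $\mathcal K$ be the compact convex set of pairs $(\omega,\nu)\in\mathbb R_+^{M\times P}\times\mathbb R_+$ such that

$$\nu^2+\sum_{m,i}H(\omega_{m,i})\le\theta^2,\qquad\sum_{m,i}(\omega_{m,i}-b)_+\le G_0,\qquad\sum_{i=1}^P\omega_{m,i}\le A\quad(1\le m\le M). \tag{15}$$

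Let $D=M+MP+1$. For $\xi=(u,y,t)\in\mathbb R^M\times\mathbb R^{M\times P}\times\mathbb R=\mathbb R^D$, put $v_{m,i}=\beta u_m-ih-y_{m,i}$ and

$$W(\xi)=\max_{(\omega,\nu)\in\mathcal K}\big\{\langle\omega,v\rangle+\nu(2\delta-t)\big\},\qquad F(\xi)=\sigma\ell\,\chi(u/\ell)+W(\xi). \tag{16}$$

The function $W$ is convex and nonnegative. The subgradients of $F$ at $\xi$ are exactly the vectors

$$s=\Big(\big(\sigma\zeta_m+\beta\textstyle\sum_i\omega_{m,i}\big)_{m=1}^M,\ -\omega,\ -\nu\Big), \tag{17}$$

where $\zeta\in\partial\chi(u/\ell)$ and $(\omega,\nu)$ is a maximizer in (16). If $t<2\delta$, every maximizer satisfies

$$\nu^2+\sum_{m,i}H(\omega_{m,i})=\theta^2, \tag{18}$$

because otherwise $\nu$ could be increased.

**Lemma 5.2.** *(i) The function $F$ is $\frac\rho2$-weakly convex and $\frac G3$-Lipschitz, and $F(0)-\inf F\le\Delta$.*

*(ii) There is a finite $C_1$ such that $\langle s,\xi\rangle\ge-C_1$ for all $\xi$ and all $s\in\partial F(\xi)$.*

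*(iii) If $u_M<\ell$ and $t<2\delta$, then $|s|^2\ge\theta^2+4\theta\varepsilon$ for all $s\in\partial F(\xi)$.*

*Proof.* (i) The weak convexity modulus is at most $75\sigma/\ell=\rho/2$. By (15), $\nu^2+|\omega|^2\le\theta^2+G_0^2$ and $0\le\beta\sum_i\omega_{m,i}\le\sigma/2$. Since $M\sigma^2\le\rho\Delta/2400\le G^2/2400$, we get

$$|s|^2\le121M\sigma^2+\theta^2+G_0^2\le G^2/9 .$$

At the origin all $v_{m,i}$ are negative, so $F(0)\le W(0)=2\theta\delta\le\sigma\ell$. Also $F\ge-3M\sigma\ell$. Thus $F(0)-\inf F\le4M\sigma\ell\le\Delta$.

(ii) Write $F=F_1+F_2$, where $F_2$ comes from the second sum in $\chi$. The function $F_1$ is convex and nonnegative, so its subgradients satisfy $\langle s,\xi\rangle\ge-F_1(0)$. The derivative of $F_2$ in $u_m$ is bounded and vanishes when $|u_m|>2\ell$. Hence $\langle\nabla F_2(\xi),\xi\rangle$ is bounded.

(iii) By (18) and $H(r)\le r^2$, we have $\nu^2+|\omega|^2\ge\theta^2$. Let $m$ be the first index with $u_m<\ell$. Then $\zeta_m\le-1$ by (14), so the $u_m$-component of $s$ is at most $-\sigma/2$. Finally, $\sigma^2/4=4\theta\varepsilon$. □

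### 5.2. Concealing the subgradients

Order the coordinates $y_{m,i}$ lexicographically. For $q=(m-1)P+j$ with $1\le m\le M$ and $0\le j<P$, let $V_q$ consist of the coordinates $u_1,\dots,u_m$ and the first $q$ coordinates of $y$. These sets increase with $q$. None of them contains $t$, and $u_M\notin V_q$ for $q<T$. Put

$$\eta=\min\Big\{\frac h4,\ \frac h{4\beta},\ \frac\delta2\Big\}.$$

Call $\xi$ *$q$-small* if all its coordinates outside $V_q$ have absolute value at most $\eta$.

**Lemma 5.3.** *Let $q<T$, let $\xi$ be $q$-small, and let $s\in\partial F(\xi)$. Then the part of $s$ outside $V_{q+1}$ has norm at most $\theta$.*

*Proof.* Write $q=(m-1)P+j$, and take $\zeta,\omega,\nu$ as in (17). We have $0<2\delta-t<3\delta$, so (18) holds.

*Later blocks.* For $m'>m$ we have $v_{m',i}\le\beta\eta-h+\eta<0$. Lowering a coordinate of $\omega$ to zero preserves (15), so $\omega_{m',i}=0$. Since $|u_{m'}|\le\ell/2$, formula (14) shows that the $u_{m'}$-component of $s$ is $-\sigma\psi(u_{m'-1}/\ell)$. This vanishes for $m'>m+1$.

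*The current block.* For $i>j+1$,

$$v_{m,j+1}-v_{m,i}\ge\big(i-j-\tfrac32\big)h>0. \tag{19}$$

It follows that $\omega_{m,i}\le b$ for these $i$. Otherwise we could move a small amount from $\omega_{m,i}$ to $\omega_{m,j+1}$. None of the left sides in (15) would increase, and the objective in (16) would increase strictly.

Let $E$ be the sum of $H(\omega_{m',i})$ over the first $q+1$ pairs $(m',i)$. By the preceding two paragraphs, (18) becomes

$$\nu^2+\sum_{i>j+1}\omega_{m,i}^2=\theta^2-E. \tag{20}$$

So the squared norm of the part of $s$ outside $V_{q+1}$ is at most

$$\theta^2-E+\sigma^2\psi(u_m/\ell)^2 .$$

If $u_m\le\ell/2$, we are done. It remains to prove that $E\ge\sigma^2$ when $u_m>\ell/2$.

*The released allowance.* Suppose that $u_m>\ell/2$ and $E<\sigma^2$. Entries of $\omega$ larger than $b$ occur only among the first $q+1$ pairs. Hence

$$\sum_{m',i}(\omega_{m',i}-b)_+\le\frac E{2b}<\frac{G_0}2,$$

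and the second constraint in (15) is slack. By (20) and (13),

$$\nu^2\ge\theta^2-\sigma^2-Ab\ge\theta^2/4 .$$

For $i\le j+1$, split $\omega_{m,i}$ into $\min\{\omega_{m,i},b\}$ and $(\omega_{m,i}-b)_+$. The Cauchy–Schwarz inequality and (13) give

$$\sum_{i\le j+1+L}\omega_{m,i}\le\sqrt{PE}+\frac E{2b}+Lb<\frac A2+\frac A4+\frac A4=A .$$

Therefore one of two cases occurs:

(a) the constraint $\sum_i\omega_{m,i}\le A$ is slack;

(b) $\omega_{m,i^*}>0$ for some $i^*>j+1+L$.

For small $r>0$, increase $\omega_{m,j+1}$ by $r$ and replace $\nu$ by $\sqrt{\nu^2-2br}$. In case (b), also decrease $\omega_{m,i^*}$ by $r$. Since $H'\le2b$, the new pair belongs to $\mathcal K$.

In case (a), the term $\langle\omega,v\rangle$ grows at the rate

$$v_{m,j+1}\ge\beta\ell/2-Ph-\eta\ge Lh,$$

by (13). In case (b), it grows at a rate of at least $(L-\frac12)h$, by (19). In both cases the rate is at least $\frac78Lh=7\delta b/\theta$. At $r=0$, the term $\nu(2\delta-t)$ decreases at the rate $(2\delta-t)b/\nu\le6\delta b/\theta$. So the objective in (16) increases, contradicting the maximality of $(\omega,\nu)$. □

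### 5.3. Proof of the lower bound

We combine a random rotation with a radial cut-off, following [3, 19].

*Proof of Theorem 5.1.* **The function.** Fix a smooth $\varsigma:[0,\infty)\to[0,3]$ with $0\le\varsigma'\le1$, $\varsigma(r)=r$ for $r\le2$, and $\varsigma(r)=3$ for $r\ge4$. For $R>0$ let

$$\pi(x)=R\,\varsigma(|x|/R)\,\frac{x}{|x|},\qquad\pi(0)=0 .$$

Then $|\pi|\le3R$, and $\pi$ is the identity on $B_{2R}(0)$. Its Jacobian $\pi'$ is symmetric, has norm at most one, and is $(C_2/R)$-Lipschitz with $C_2$ independent of $n$. Choose $R\ge\delta$, independently of $n$, such that $C_2G/R\le\rho$ and $C_1^2/R^2\le\theta\varepsilon$.

For an $n\times D$ matrix $U$ with orthonormal columns, define

$$f_U(x)=F(U^\top\pi(x))+\frac{2G}3(|x|-R)_+ .$$

By Lemma 5.2(i), $f_U$ is $G$-Lipschitz and $f_U(0)-\inf f_U\le\Delta$. For $s\in\partial F(U^\top\pi(x))$ and any $x'$,

$$F(U^\top\pi(x'))\ge F(U^\top\pi(x))+\langle\pi'(x)Us,x'-x\rangle-\Big(\frac\rho4+\frac{C_2G}{6R}\Big)|x'-x|^2 .$$

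Thus $f_U$ is $\rho$-weakly convex, and $\pi'(x)Us$ is a subgradient of its first term at $x$.

**Critical points.** We claim that if $U^\top\pi(x)$ is $q$-small for some $q<T$, then $x$ is not $(\delta,\theta+\varepsilon)$-critical. Let $p\in B_\delta(x)$. If $|p|>R$, every subgradient of $f_U$ at $p$ has norm at least $G/3>\theta+\varepsilon$.

Suppose that $|p|\le R$. Then $\pi(x)=x$, and $\pi$ is the identity near $p$. The coordinates $u_M$ and $t$ of $U^\top p$ are at most $\eta+\delta<2\delta\le\ell$, so Lemma 5.2(iii) applies at $U^\top p$. Every subgradient of $f_U$ at $p$ has the form $Us+\lambda p/R$, where $s\in\partial F(U^\top p)$, $\lambda\ge0$, and $\lambda=0$ unless $|p|=R$. By Lemma 5.2(ii) and (iii), its squared norm is at least

$$|s|^2-\frac{2\lambda C_1}R+\lambda^2\ge|s|^2-\frac{C_1^2}{R^2}\ge\theta^2+3\theta\varepsilon>(\theta+\varepsilon)^2 .$$

This proves the claim.

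**The oracle.** Given $x$, let $\xi=U^\top\pi(x)$ and let $s$ be the element of least norm in $\partial F(\xi)$. If $\xi$ is $q$-small for some $q<T$, take the least such $q$, and obtain $\bar s$ from $s$ by setting the coordinates outside $V_{q+1}$ to zero. Otherwise let $\bar s=s$. The oracle returns the exact value $f_U(x)$ and the vector $\pi'(x)U\bar s$, with $\frac{2G}3x/|x|$ added when $|x|>R$. By Lemma 5.3, its subgradient error is at most $\theta$.

**The random rotation.** Let $U$ be uniformly distributed, with columns $U_\alpha$ indexed by the coordinates of $\mathbb R^D$. Fix the seed of the method. Consider an auxiliary run in which, at call $i=0,\dots,T-1$, the coordinates of $\bar s$ outside $V_{i+1}$ are also set to zero. Let $x^i$ be its points and put $z^i=\pi(x^i)$.

If $U^\top z^i$ is $i$-small for every $i<T$, then the auxiliary and true runs coincide, and by the claim none of $x^0,\dots,x^{T-1}$ is $(\delta,\theta+\varepsilon)$-critical. We show that the probability of this event tends to one as $n\to\infty$, uniformly over methods and seeds.

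In the auxiliary run, $x^i$ is determined by

$$\mathcal H_i=\big(U^\top z^0,\dots,U^\top z^{i-1};\ U_\alpha,\ \alpha\in V_i\big).$$

In particular, these data determine all the exact function values returned so far. Let $S_i$ be the span of $z^0,\dots,z^{i-1}$ and of the columns $U_\alpha$ with $\alpha\in V_i$.

Conditionally on $\mathcal H_i$, the law of $U$ is invariant under the orthogonal maps that fix $S_i$ pointwise. This follows by induction on $i$. Observing $U^\top z^i$ preserves invariance under those maps that also fix $z^i$. Observing a column preserves invariance under those that also fix that column.

Let $\Pi_i$ and $\Pi_i'$ be the orthogonal projections onto $S_i$ and $S_i+\mathbb Rz^i$, and put

$$a_i=\max_{\alpha\notin V_i}|\Pi_iU_\alpha|^2,\qquad a_i'=\max_{\alpha\notin V_i}|\Pi_i'U_\alpha|^2 .$$

Then $a_0=0$ and $a_i'\ge a_i$. Since $\dim S_i\le T+D$, conditional invariance gives

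$$\mathbb E[a_i'-a_i]\le\frac D{n-T-D}.$$

The space $S_{i+1}$ is obtained from $S_i+\mathbb Rz^i$ by adjoining at most two columns. When a column $U_{\alpha'}$ is adjoined to a subspace with projection $\Pi$, and $|\Pi U_{\alpha'}|<1$, the squared norm of the projection of another column $U_\alpha$ increases by

$$\frac{\langle\Pi U_\alpha,\Pi U_{\alpha'}\rangle^2}{1-|\Pi U_{\alpha'}|^2}.$$

The numbers $T$ and $D$ do not depend on $n$. By induction, all $a_i$ and $a_i'$ with $i<T$ therefore tend to zero in probability, uniformly over methods and seeds. For $\alpha\notin V_i$ we have $|\langle U_\alpha,z^i\rangle|\le3R\sqrt{a_i'}$, and neither $R$ nor $\eta$ depends on $n$. So the event has probability at least $9/10$ for all large $n$.

Averaging over the seed, we find a fixed $U$ for which, with probability at least $9/10$, none of the first $T$ points is $(\delta,\theta+\varepsilon)$-critical. Together with (12), this proves the theorem. □

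In the next statement, *dimension-free complexity* means the least number of calls that suffices, in every dimension and for every admissible function and oracle, to generate a $(\delta,\theta+\varepsilon)$-critical point with probability at least $1/2$.

**Corollary 5.4.** *Under (11), and for every $\kappa\ge0$, the dimension-free complexity on the class of Assumption 2.1 is $\Theta(G^2\Delta/(\theta\delta\varepsilon^2))$, with absolute constants. If $\kappa=0$, the same order holds for returning such a point. In particular, fix $\rho,G,\Delta$ and $0<\theta\le G/10$. For all small $\varepsilon$, the complexity is*

$$\Theta\Big(\frac{\rho\Delta G^2}{\theta\varepsilon^3}\Big)\quad\text{if }\delta=\frac\varepsilon\rho,\qquad\qquad\Theta\Big(\frac{\rho\Delta G^2}{\varepsilon^4}\Big)\quad\text{if }\delta=\frac{\varepsilon^2}{\rho\theta}\text{ and }\Delta\le\frac{G^2}\rho .$$

*Proof.* Combine Theorems 4.2 and 5.1. An oracle with exact values is admissible for every $\kappa$, and both special cases satisfy (11) when $\varepsilon$ is small. □## 6. Conclusion

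We have given a quantitative form of the approximate criticality condition (2), with a bound that is optimal up to absolute constants in the range (11). For fixed $0<\theta\le G/10$ and $\delta=\varepsilon/\rho$, the best dimension-free rate of approach to the error level is $N^{-1/3}$. Exact function values, unlimited bundles and randomization do not improve this order.

We do not determine the complexity for $\delta$ outside the interval $[\varepsilon^2/(\rho\theta),\,\varepsilon/\rho]$, or in fixed dimension. When $\kappa>0$, the residual $\theta+\varepsilon$ is guaranteed for some iterate, while the bound for the returned point contains the additional term $2\kappa/\delta$.
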